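# Competing Models with Discrete Outcomes: When Wrong Models Keep Winning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents who use different covariates compete to predict an outcome, and the lowest subjective expected loss wins. For Gaussian linear regression, Montiel Olea, Ortoleva, Pai and Prat (2022) show that large samples eliminate every model that omits a relevant covariate. We determine how far this extends to categorical outcomes when agents share a link function. For a strictly concave Bayes risk, elimination holds for all well-specified processes with finitely supported covariates if and only if link and loss satisfy one differential equation. Under quadratic loss the solution is unique up to affine reparametrization, for any number of categories. For binary outcomes it is the Student link with two degrees of freedom, so logit and probit both fail. For binary logit with quadratic loss we prove two further sharp results. Among laws of at least two covariates with an exponential moment, only elliptical ones guarantee elimination under every affine recoding. And if the true model's loss is $\varepsilon\to0$, the winner's actual loss can be larger by a factor $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and by no more.

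Keywords: misspecified learning, competition, discrete choice, overconfidence.

JEL: D83, C11, C25, C52.

## 1 Introduction

Several firms bid for an asset whose value depends on predicting a customer's choice. They see the same data, but each believes that a different set of customer characteristics matters. The asset goes to the firm that expects the smallest prediction loss. Can a firm that ignores a relevant characteristic keep winning as data accumulate?

Montiel Olea, Ortoleva, Pai and Prat (2022), henceforth MOPP, introduce this competition and answer no for agents who run Gaussian linear regressions. Such an agent counts what she omits as noise, which lowers her bid. But clicks, purchases and defaults are discrete, and the natural agent runs a logit. We show that the answer then changes, and we characterize when it does not.

Consider a binary outcome, quadratic loss, and a covariate $z$ with four equally likely values. Bob runs a logit on $z$ and $z^3$, which is correctly specified. Ann runs a logit on $z$ alone. With unlimited data their forecasts are as follows.

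| $z$ | $-2$ | $-1$ | $1$ | $2$ |
|---|---|---|---|---|
| Truth, and Bob | 0.08 | 0.29 | 0.71 | 0.92 |
| Ann | 0.10 | 0.25 | 0.75 | 0.90 |

Ann's slope is $\log 3$. Her errors are orthogonal to $1$ and $z$, so her likelihood equations hold. Bob expects a loss of $0.13975$, and he is right. Ann expects $0.13875$ and incurs $0.14075$. From some sample size on, she always outbids him.

**Summary of Results and Intuition.** A wrong model has a cost that is of second order in its errors. Its overconfidence is of first order, unless the likelihood equations happen to force it to zero. In Gaussian regression the equation for the error variance does exactly this.

Theorem 1 identifies the pairs of link and loss for which the same cancellation occurs with a categorical outcome. We call them *matched*. For a matched pair, limiting self-assessments are correct. For any other pair, there is a well-specified process under which a wrong model defeats the true one forever, for all full-support priors.

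We then solve the matching equation. Quadratic loss admits a single link, up to affine reparametrization. It comes from perturbing expected utility by the geometric mean of the choice probabilities, where logit uses their entropy. Logit itself is matched only with the logarithmic score. A nontrivial problem with finitely many actions, such as classification, is matched with no link.

The remaining results concern binary logit with quadratic loss. Theorem 2 shows that, when affine recodings of the covariates are allowed, restricting their law restores elimination only in the elliptical case. Theorem 3 gives the sharp worst-case cost of selecting by confidence when the true loss is small. Two propositions show that the failure occurs with independent covariates, and that MOPP's conclusion about irrelevant covariates changes as well.

**Relation to Statistics and Econometrics.** A subjective quadratic loss is a model-based measure of unexplained variation. It has long been noticed that such measures need not improve when a regressor is added to a logit, whereas entropy-based measures do (see Mittlböck and Schemper, 1996; Cameron and Windmeijer, 1997; Tjur, 2009). Our contribution is the characterization over all links and losses, its explicit solution, and the sharp results for logit.

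Section 2 presents the model and Section 3 the limiting loss. Section 4 contains the main results and Section 5 their extensions. Section 6 concludes and reviews earlier work. Proofs are in the Appendix.

## 2 Model

**Data Generating Process.** The outcome is $y\in\{0,\dots,d\}$, with $d\ge1$ and $m=d+1$ categories. Let $\Delta\subset\mathbb R^m$ be the probability simplex, $\Delta^\circ$ its relative interior, and $T=\{r\in\mathbb R^m:\sum_i r_i=0\}$.

Covariates $x\in\mathbb R^k$ have a law $P$ that agents know, with a finite, nonsingular covariance matrix. The true law of $y$ given $x$ is $p(x)\in\Delta^\circ$. All agents see the same i.i.d. sample $D_n$. Unsubscripted expectations refer to this data generating process (DGP). When $y$ is binary, we identify a probability vector with the probability of $y=1$.

**Actions and utility.** The winner sees a new $x$, takes an action $a$, and loses $\ell(a,y)\in\mathbb R$. The *Bayes risk* is the concave function
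$$H(q)=\inf_a\sum_i q_i\,\ell(a,i).$$
We assume that $H$ is continuous on $\Delta$ and that the infimum is attained for $q\in\Delta^\circ$. *Quadratic loss* is $\frac12|e_y-a|^2$ for $a\in\Delta$, where $e_y$ is a unit vector. It has $H(q)=\frac12(1-|q|^2)$. For binary $y$ it is MOPP's loss $(y-a)^2$, with $H(q)=q(1-q)$.

### 2.1 Models and Competition

A *link* is a $C^1$ diffeomorphism $F:\mathbb R^d\to\Delta^\circ$, common to all agents. Multinomial logit and binary probit are examples. We write $\Lambda(t)=1/(1+e^{-t})$.

A *model* is a set $J\subseteq\{1,\dots,k\}$. Let $x_J$ collect a constant and the covariates in $J$. An agent with model $J$ believes that $y$ has law $F(Bx_J)$ given $x$. Her prior $\pi$ on the matrix $B$ has full support. Her posterior expected loss is
$$L^*(\pi,D_n)=\mathbb E_P\,H(q_n(x)),\qquad q_n(x)=\int F(Bx_J)\,d\pi(B\mid D_n).$$
As in MOPP's second-price auction, the lowest $L^*$ wins. Model $J$ *defeats* $J'$ if, for any full-support priors, almost surely $J$ has the strictly lower $L^*$ for all large $n$.

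The DGP is *well specified* if some model represents $p$ exactly. The smallest such model is the *true model* $J_0$, and $J$ is *wrong* if $J_0\not\subseteq J$. We maintain the following assumption.

**Assumption 1.** *Either (a) $x$ has finite support, or (b) $y$ is binary and the derivatives of $\log F$ and $\log(1-F)$ grow at most linearly.*

Case (b) covers logit and probit.

## 3 Characterizing the Posterior Expected Loss

Let $\mathcal B_J$ be the set of maximizers of $Q(B)=\mathbb E\log F_y(Bx_J)$, the *pseudo-true* parameters. Define
$$S(B)=\mathbb E\,H(F(Bx_J)),\qquad S_0=\mathbb E\,H(p(x)).$$
Define also the linear map $W(\eta):T\to\mathbb R^d$ by
$$W(\eta)r=\sum_i r_i\nabla\log F_i(\eta)=DF(\eta)'\operatorname{diag}(F(\eta))^{-1}r .$$
The Fisher information $\mathcal I(\eta)=W(\eta)DF(\eta)$ is positive definite, so $W(\eta)$ is invertible.

**Lemma 1.** *The set $\mathcal B_J$ is nonempty and compact. Each $B\in\mathcal B_J$ satisfies, with $\eta=Bx_J$,*
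$$\mathbb E\big[W(\eta)\,(p(x)-F(\eta))\,x_J'\big]=0. \tag{1}$$
*Almost surely, the posterior mass outside any neighborhood of $\mathcal B_J$ vanishes exponentially, and $\liminf_n L^*\ge\min_{\mathcal B_J}S$. If $\mathcal B_J=\{B\}$, then $L^*\to S(B)$. In particular, $L^*\to S_0$ for any model that represents $p$.*

Suppose $H$ is differentiable on $\Delta^\circ$. The expected loss of an action that is optimal at $q$ is affine in the true probabilities and is tangent to $H$ at $q$. The *actual* loss of the forecast $q=F(Bx_J)$ is therefore
$$R(B)=S(B)+\mathbb E\,DH(q)[p-q]\ \ge\ S_0. \tag{2}$$
The inequality is strict if $H$ is strictly concave and $q\ne p$ with positive probability. For binary quadratic loss, (2) gives
$$S(B)-S_0=\underbrace{\mathbb E(p-q)^2}_{\text{cost of misspecification}}-\underbrace{\mathbb E[(1-2q)(p-q)]}_{\text{overconfidence}}. \tag{3}$$

## 4 Competing Models

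### 4.1 The winner with a general link and loss

**Definition 1.** *The pair $(F,H)$ is* matched *if $H$ is differentiable on $\Delta^\circ$ and there are $c\in\mathbb R^d$ and $C\in\mathbb R^{d\times d}$ such that*
$$DH(F(\eta))[r]=(c+C\eta)'\,W(\eta)r\qquad\text{for all }\eta\in\mathbb R^d,\ r\in T. \tag{4}$$

Equivalently, the natural gradient $\mathcal I^{-1}\nabla(H\circ F)$ is affine in the index $\eta$.

**Theorem 1.** *Fix a link $F$ and a Bayes risk $H$.*

*i. Suppose $(F,H)$ is matched. For every DGP satisfying Assumption 1, well specified or not, $S(B)=R(B)$ for all $J$ and all $B\in\mathcal B_J$. If also $H$ is strictly concave and the DGP is well specified, the true model defeats every wrong model.*

*ii. Suppose $(F,H)$ is not matched. There is a well-specified DGP, with $d+1$ covariates supported on $d+2$ points, under which a wrong model defeats the true model.*

For strictly concave $H$, competition thus always eliminates wrong models only if every limiting forecast assesses its own loss correctly. This requirement is restrictive.

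**Corollary 1.** *Under quadratic loss, $F$ is matched if and only if, up to an invertible affine change of $\eta$,*
$$F(\eta)=\operatorname*{argmax}_{q\in\Delta}\Big\{\sum_{i=1}^d\eta_iq_i+m\Big(\prod_{i=0}^dq_i\Big)^{1/m}\Big\}. \tag{5}$$
*For binary outcomes this is*
$$F(\eta)=\frac12+\frac{\eta}{2\sqrt{4+\eta^2}},$$
*a rescaled Student distribution function with two degrees of freedom.*

The binary case has a direct explanation. For this link $W=F'/(F(1-F))=2/\sqrt{4+\eta^2}$, so Assumption 1(b) holds and $\eta W=2(2F-1)$. The likelihood equation for the scale of the index then says that the overconfidence term in (3) is zero.

**Corollary 2.** *(a) Multinomial logit is matched with $H$ if and only if $H$ is a nonnegative multiple of Shannon entropy plus an affine function. (b) If there are finitely many actions and none is optimal at every belief, no link is matched.*

### 4.2 The winner with logit agents

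From here on, $y$ is binary, $F=\Lambda$, and loss is quadratic. The function $Q$ is now strictly concave, so each model has one pseudo-true parameter. We write $S_J$ and $R_J$ for its subjective and actual losses.

One might hope to keep logit and restrict the covariates. Call $P$ *elliptical* if it is an affine image of a rotation-invariant law. A *recoding* is an invertible affine transformation of $x$, after which models are subsets of the new covariates.

**Theorem 2.** *Let $k\ge2$, and suppose $\mathbb Ee^{\kappa|x|}<\infty$ for some $\kappa>0$.*

*i. If $P$ is elliptical, then for every recoding and every well-specified DGP, the true model defeats every wrong model.*

*ii. Otherwise there are a recoding and a pair $(\alpha,s)$ with the following property. If $p(x)=\Lambda(\alpha+sx_1+\delta x_2)$, then the wrong model $\{1\}$ defeats the true model for all small $\delta\neq0$ of one sign. If $x$ is bounded, Lebesgue-almost every $(\alpha,s)$ has this property.*

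No law with $k\ge2$ that includes a dummy variable is elliptical. On the other hand, a simulation with Gaussian covariates, the design used by MOPP, would not reveal the failure.

We next ask how badly the winner can predict. Let $\Psi(\varepsilon)$ be the supremum of $R_J$ over all well-specified DGPs with $S_0=\varepsilon$ and all models with $S_J<S_0$.

**Theorem 3.** *As $\varepsilon\to0$,*
$$\Psi(\varepsilon)=(1+o(1))\;\varepsilon\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*The lower bound is obtained with one relevant and one irrelevant covariate, and the model that uses only the irrelevant one defeats all others.*

No constant-factor efficiency guarantee is therefore possible. In the construction, the winner is slightly too cautious about a large group of predictable customers. In her likelihood equations, this offsets being confidently wrong about a small group.

## 5 Extensions and Implications

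**Independent covariates.** The failure does not require dependence among covariates.

**Proposition 1.** *For every $k\ge2$ there is a well-specified logit DGP with $k$ independent, bounded covariates, all relevant, under which the model $\{1\}$ defeats all $2^k-1$ other models.*

**Irrelevant covariates.** In MOPP, a model with extra covariates competes with the true one at order $1/n$. This produces a criterion resembling Akaike's, in which dimension and priors matter even in the limit. With logit agents the contest can be decided at order $n^{-1/2}$, where neither matters. Let $\Pi_J$ be the projection onto the span of $x_J$ in the inner product $\langle f,g\rangle=\mathbb E[p(1-p)fg]$.

**Proposition 2.** *Consider a well-specified logit DGP with bounded covariates, and priors with continuous positive densities. Let $J\supsetneq J_0$ and suppose $\Pi_Jp\ne\Pi_{J_0}p$. Then the probability that $J$ has a lower posterior loss than $J_0$ tends to $1/2$.*

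The condition holds, for example, for $J_0=\{1\}$ and $J=\{1,2\}$ at $\delta=0$ in the bounded case of Theorem 2(ii), for almost every $(\alpha,s)$.

## 6 Discussion and Conclusion

Our results do not contradict MOPP, whose agents use a Gaussian likelihood. They show that the elimination of wrong models depends on a particular relation between the likelihood and the payoff. For categorical outcomes that relation is (4), and the most familiar specifications violate it under quadratic loss.

We have assumed a fixed number of covariates, a common link, and an intercept in every model. Theorems 2 and 3 concern binary logit only, and their analogues for other unmatched pairs remain open.

### 6.1 Related Literature

The closest work is MOPP. The large-sample result we refer to is Theorem 1 of their June 2019 version. Other work selects among beliefs by wealth (Blume and Easley, 2006) or by Bayes factors (Jin, 2026). Theorem 3 shares its worst-case approach with Eliaz, Spiegler and Weiss (2021), who bound the correlations that a misspecified model can produce.

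Lemma 1 is a version of Berk (1966). That logit is matched with entropy is the classical deviance decomposition (Efron, 1978; Cameron and Windmeijer, 1997). The overconfidence term in (3) is the population numerator of Spiegelhalter's (1986) calibration statistic. Tjur (2009) relates the quadratic measures of fit to one another. To our knowledge, the necessity of (4), Corollary 1, and Theorems 2 and 3 are new.

Buja, Stuetzle and Shen (2005) pair each scoring rule with a canonical link. The Student link appears in that literature together with the Bayes risk $\sqrt{q(1-q)}$ (see also Nock and Nielsen, 2009). The geometric mean is the Bayes risk of the multiclass exponential loss of Zhu et al. (2009). That pairing differs from ours, because our agents learn by likelihood and are judged by another loss. Formula (5) is a perturbed-utility rule in the sense of Hofbauer and Sandholm (2002). We derive it by linearizing a replicator equation, which is a natural gradient flow (Hofbauer and Sigmund, 1998).

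Elliptical covariates are known to protect slope estimates against a misspecified link (Li and Duan, 1989). Neuhaus and Jewell (1993) study the bias from omitted covariates in generalized linear models. The proof of Theorem 2 borrows the single-crossing argument of Karlin and Novikoff (1963) and the idea of Eaton's (1986) characterization of spherical laws.

## A Main Appendix

### A.1 Proof of Lemma 1

Let $Q_n$ be the sample analogue of $Q$. We first show that, outside a fixed ball, $Q\le Q(0)-1$, and almost surely $Q_n\le Q(0)-1$ for all large $n$.

In case (a), every cell $(x,y)$ has positive probability, and eventually has empirical frequency bounded away from zero. As $|B|\to\infty$, we have $\max_x|Bx_J|\to\infty$. Since $F$ is a homeomorphism onto $\Delta^\circ$, it follows that $\min_{x,i}F_i(Bx_J)\to0$. All log-likelihood terms are negative, so the claim follows.

In case (b), $F$ is monotone, say increasing. For a unit vector $u$, the event $\{(2y-1)u'x_J<0\}$ has positive probability. Consider the supremum of $\log F_y(t\,v'x_J)$ over $t\ge1/\delta$ and $|v-u|<\delta$. It is nonpositive, and on that event it decreases to $-\infty$ as $\delta\downarrow0$. Its expectation is thus below $Q(0)-2$ for some $\delta$. A finite cover of the unit sphere and the strong law give the claim.

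On compact sets, the log-likelihood and its gradient are dominated by a multiple of $1+|x|^2$. So $Q$ is $C^1$, and $Q_n\to Q$ uniformly on compact sets almost surely. Hence $\mathcal B_J$ is nonempty and compact. Its first-order condition is (1), because $\sum_iF_i\nabla\log F_i=0$.

Let $U\supset\mathcal B_J$ be open. For some $\kappa>0$, eventually $Q_n\le\max Q-2\kappa$ outside $U$, while $Q_n\ge\max Q-\kappa$ on a fixed ball of positive prior mass. The posterior mass outside $U$ is therefore $O(e^{-\kappa n})$.

Jensen's inequality gives $L^*\ge\int S\,d\pi(\cdot\mid D_n)$. Since $S$ is bounded and continuous, the bound on the limit inferior follows. If $\mathcal B_J=\{B\}$, then $q_n(x)\to F(Bx_J)$ for every $x$, and bounded convergence applies. Finally, if the model represents $p$, the information inequality makes the true parameter the unique maximizer. □

### A.2 Proof of Theorem 1

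**Proof of (i).** Let $B\in\mathcal B_J$ and $\eta=Bx_J$. By (2) and (4),
$$R(B)-S(B)=\mathbb E\big[(c+C\eta)'W(\eta)(p-F(\eta))\big].$$
This is zero by (1), since $c+C\eta$ is linear in $x_J$. If $J$ is wrong and $H$ is strictly concave, then $S(B)=R(B)>S_0$ on the compact set $\mathcal B_J$. Lemma 1 completes the argument.

**Proof of (ii).** *Step 1 (A point where matching fails).* Let $\Omega$ be the set of $\eta$ such that $H$ is differentiable at $F(\eta)$. It is dense, because $H$ is concave. For $\eta\in\Omega$, invertibility of $W(\eta)$ gives a unique $g(\eta)\in\mathbb R^d$ with
$$DH(F(\eta))[r]=g(\eta)'W(\eta)r\qquad\text{for all } r\in T.$$

Suppose $g$ were affine on $\Omega$. Then $DH$ would extend continuously to $\Delta^\circ$. At an interior point, the superdifferential of a concave function is the closed convex hull of the limits of nearby gradients (Rockafellar, 1970, Theorem 25.6). So $H$ would be differentiable on $\Delta^\circ$ and (4) would hold, a contradiction.

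We can therefore choose $d+1$ affinely independent points of $\Omega$, and a further point $z^*\in\Omega$ at which $g$ differs from its affine interpolant through them.

*Step 2 (The DGP).* Let $z$ be uniform on these $d+2$ points. Let $\rho(z)$ be the residual from the least squares regression of $g(z)$ on $(1,z)$, and set $r(z)=W(z)^{-1}\rho(z)\in T$. Then
$$\mathbb E[W(z)r(z)\,(1,z')]=0,\qquad \mathbb E\,DH(F(z))[r(z)]=\mathbb E|\rho|^2>0. \tag{6}$$
Take $x=(z,\mathbf 1\{z=z^*\})$ and $p=F(z)+\tau r(z)$. For small $\tau>0$, $p$ lies in $\Delta^\circ$. Every function on the support is affine in $x$, so the covariance matrix is nonsingular and the DGP is well specified. By (6),
$$S_0=\mathbb EH(F(z))+\tau\,\mathbb E|\rho|^2+o(\tau). \tag{7}$$

*Step 3 (The small model barely moves).* Let $J$ consist of the $d$ coordinates of $z$, and define $B^0$ by $B^0x_J=z$. At $\tau=0$, $B^0$ is the unique maximizer of $Q$. The ball in A.1 can be chosen uniformly in small $\tau$. Hence $A=B-B^0$ tends to zero as $\tau\to0$, uniformly over $B\in\mathcal B_J$.

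With $\eta=Bx_J$, equation (1) reads
$$\mathbb E\big[W(\eta)(F(\eta)-F(z))x_J'\big]=\tau\,\mathbb E\big[W(\eta)r(z)x_J'\big].$$
The right side is $o(\tau)$, by (6) and continuity of $W$. The left side is $\mathbb E[\mathcal I(z)Ax_Jx_J']+o(|A|)$. Take the Frobenius inner product with $A$. Since $\mathbb E[(Ax_J)'\mathcal I(z)Ax_J]\ge\kappa|A|^2$ for some $\kappa>0$, we obtain $A=o(\tau)$ uniformly over $\mathcal B_J$.

*Step 4 (Comparison).* By Lemma 1, every limit point of $q_n(x)$ is within $o(\tau)$ of $F(z)$, with a bound independent of the prior and the data. The function $H$ is locally Lipschitz on $\Delta^\circ$, so almost surely
$$\limsup_nL^*\le\mathbb EH(F(z))+o(\tau).$$
For a fixed small $\tau$, this is below $S_0$ by (7). Thus $J$ defeats the true model. It is wrong, since otherwise its loss would converge to $S_0$. □

### A.3 Proof of Corollary 1

*Step 1 (The equation).* Here $DH(q)[r]=-q'r$. Put $q=F(\eta)$ and $v=DF(\eta)(c+C\eta)\in T$. Condition (4) says that $v_i/q_i+q_i$ does not depend on $i$. Since $\sum_iv_i=0$, its common value is $|q|^2$. After changing the sign of $(c,C)$, matching is therefore equivalent to
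$$DF(\eta)(c+C\eta)=X(F(\eta)),\qquad X_i(q)=q_i(q_i-|q|^2). \tag{8}$$

*Step 2 (A solution).* Let $G(q)=(\prod_iq_i)^{1/m}$ and
$$\Gamma_i(q)=G(q)\Big(\frac1{q_0}-\frac1{q_i}\Big),\qquad i=1,\dots,d.$$
In the coordinates $(q_1,\dots,q_d)$ we have $\Gamma=-m\nabla G$. For $r\in T\setminus\{0\}$, the ratios $r_i/q_i$ are not all equal, so
$$D^2G(q)[r,r]=G(q)\Big[\Big(\frac1m\sum_i\frac{r_i}{q_i}\Big)^2-\frac1m\sum_i\frac{r_i^2}{q_i^2}\Big]<0 .$$
Thus $\Gamma$ is an injective local diffeomorphism.

The function $G$ vanishes on the boundary of $\Delta$. Moving a fraction $t$ of the way from a boundary point to the barycenter raises it to at least $t^{d/m}/m$, which dominates any linear term for small $t$. The maximizer in (5) is therefore interior and solves $\Gamma(q)=\eta$. So $\Gamma$ is a diffeomorphism onto $\mathbb R^d$, and (5) is its inverse.

Along the vector field $X$, the derivative of $\log G$ is $1/m-|q|^2$, and the derivative of $1/q_i$ is $|q|^2/q_i-1$. Combining these gives
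$$D\Gamma(q)X(q)=\Gamma(q)/m. \tag{9}$$
If $F(\eta)=\Gamma^{-1}(a+A\eta)$ with $A$ invertible, then (8) holds with $c+C\eta=A^{-1}(a+A\eta)/m$.

*Step 3 (Uniqueness).* Suppose (8) holds, and let $F(\eta^*)$ be the barycenter. There $X=0$, so $c+C\eta^*=0$. The derivative of $X$ at the barycenter is $1/m$ times the identity on $T$. Evaluate (8) at $\eta^*+tv$, divide by $t$, and let $t\to0$. This gives $DF(\eta^*)Cv=DF(\eta^*)v/m$, so $C=\mathbb I/m$.

Let $\Phi(v)=\Gamma(F(\eta^*+v))$. By (8) and (9), $D\Phi(v)v=\Phi(v)$. Hence $\Phi(tv)/t$ is constant in $t>0$, and letting $t\to0$ gives $\Phi(v)=D\Phi(0)v$. So $\Phi$ is linear and invertible, as required.

For $d=1$ we have $\Gamma(q)=(2q-1)/\sqrt{q(1-q)}$, whose inverse is the stated formula. □

### A.4 Proof of Corollary 2

(a) For logit, $W(\eta)r=(r_1,\dots,r_d)$. So (4) says that, in the coordinates $(q_1,\dots,q_d)$,
$$\nabla H=c+C\eta,\qquad\eta_i=\log(q_i/q_0).$$
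Shannon entropy has gradient $-\eta$, which proves sufficiency.

Conversely, under (4) the function $H$ is smooth, with Hessian $\sum_{i=0}^dCu_iu_i'/q_i$. Here $u_1,\dots,u_d$ are the unit vectors of $\mathbb R^d$ and $u_0$ is their sum. The Hessian is symmetric, and the functions $1/q_i$ are linearly independent, so each $Cu_iu_i'$ is symmetric. Each $u_i$ is thus an eigenvector of $C$, which forces $C=-b\,\mathbb I$. Concavity gives $b\ge0$.

(b) Here $H$ is a minimum of finitely many affine functions. If it were differentiable on $\Delta^\circ$, its derivative would be continuous and take finitely many values, hence be constant. One action would then be optimal at every belief. □

### A.5 Proof of Theorem 2

**Proof of (i).** Recodings preserve ellipticity. There is a nondegenerate random variable $\xi$ such that every affine function of $x$ has the law of $\alpha+s\xi$ for some $\alpha$ and some $s\ge0$. Let $q$ be the pseudo-true forecast of a wrong model. Then $p$ and $q$ have the laws of $\Lambda(\alpha+s\xi)$ and $\Lambda(\tilde\alpha+\tilde s\xi)$.

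The intercept equation in (1) gives $\mathbb Eq=\mathbb Ep$. Let $h$ be Shannon entropy. Since $(\Lambda,h)$ is matched, Theorem 1(i) and (2) give $\mathbb Eh(q)>\mathbb Eh(p)$. This rules out $s=\tilde s$, because equal means would then force equal laws.

As functions of $\xi$, the two logistic curves therefore cross exactly once, at some level $q^*$. Elsewhere, the flatter curve lies between $q^*$ and the steeper curve. Let $\psi$ be differentiable and strictly concave on $(0,1)$. Subtracting its tangent at $q^*$ leaves a function that strictly decreases away from $q^*$. Because the means are equal, the steeper curve has the strictly smaller expectation of $\psi$.

Taking $\psi=h$ shows that $s>\tilde s$. Taking $\psi(t)=t(1-t)$ then gives $S_J>S_0$.

**Proof of (ii).** *Step 1 (Choosing the covariates).* Standardize $x$ to have mean zero and identity covariance. Suppose $\mathbb E[(v'x)(u'x)^j]=0$ for all orthonormal $u,v$ and all $j\ge0$. Then, near zero, the gradient of the moment generating function is radial. Since $k\ge2$, that function is constant on small spheres, so the law of $x$ is rotation invariant. This contradicts the hypothesis.

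After a rotation we may thus assume that $z=x_1$ and $w=x_2$ satisfy $\mu:=\mathbb E[wz^j]\ne0$ for some $j$. Take the least such $j$. Standardization implies $j\ge2$.

*Step 2 (The first-order effect).* Let $\eta=\alpha+sz$ and $p=\Lambda(\eta+\delta w)$. Let $\Pi$ be the projection onto the span of $(1,z)$ in the inner product $\langle f,g\rangle=\mathbb E[\Lambda'(\eta)fg]$. The implicit function theorem, applied to (1), shows that the pseudo-true index of model $\{1\}$ has derivative $\Pi w$ at $\delta=0$.

We have $H(\Lambda)=\Lambda'$ and $\Lambda''=\Lambda'(1-2\Lambda)$. Therefore
$$S_0-S_{\{1\}}=\delta\,\langle1-2\Lambda(\eta),\,w-\Pi w\rangle+o(\delta)=-2\delta K(\alpha,s)+o(\delta),$$
where $K(\alpha,s)=\langle\Lambda(\eta)-\Pi\Lambda(\eta),\,w\rangle$. It suffices to show that $K\ne0$ somewhere.

*Step 3 ($K$ does not vanish).* Fix a small $s$ and let $\alpha\to-\infty$. Both $e^{-\alpha}\Lambda(\eta)$ and $e^{-\alpha}\Lambda'(\eta)$ converge to $e^{sz}$ and are bounded by it. By dominated convergence,
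$$e^{-2\alpha}K(\alpha,s)\to\mathbb E\big[w\,e^{sz}(e^{sz}-a_s-b_sz)\big].$$
Here $a_s+b_sz$ is the least squares fit of $e^{sz}$ with weights $e^{sz}$. Since $e^{sz}=1+sz+O(s^2)$ in the weighted $L^2$ norm, $a_s=1+O(s^2)$ and $b_s=s+O(s^2)$.

By the choice of $j$,
$$\mathbb E[we^{tz}]=\frac{\mu t^j}{j!}+O(|t|^{j+1}),\qquad \mathbb E[wze^{sz}]=\frac{\mu\,j\,s^{j-1}}{j!}+O(|s|^j).$$
The limit above therefore equals
$$\frac{\mu s^j}{j!}\,(2^j-1-j)+O(|s|^{j+1}).$$
This is nonzero for small $s\ne0$, because $j\ge2$. So $K(\alpha,s)\neq0$ for such $s$ and very negative $\alpha$.

If $x$ is bounded, $K$ is real analytic on $\mathbb R^2$, and its zero set has measure zero. □

### A.6 Proof of Theorem 3

**Upper bound.** Let $\eta$ be the pseudo-true index of a model with $S_J\le\varepsilon$, and let $u=(2y-1)\eta$. Then
$$S_J=\mathbb E\Lambda'(u),\qquad R_J=\mathbb E\Lambda(-u)^2,\qquad \mathbb E[u\Lambda(-u)]=\mathbb E[\eta(y-\Lambda(\eta))]=0,$$
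where the last equality follows from (1).

Put $\lambda=\log(1/\varepsilon)$ and $L=\lambda+\log\lambda$, with $\varepsilon$ small. For $0\le u\le L$,
$$u\Lambda(-u)=u(1+e^{-u})\Lambda'(u)\le(L+1)\Lambda'(u).$$
For $u>L$, we have $u\Lambda(-u)\le Le^{-L}\le2\varepsilon$. Hence
$$\mathbb E[\,|u|\Lambda(-u);\,u<0]=\mathbb E[u\Lambda(-u);\,u>0]\le(L+3)\varepsilon .$$

Fix $t>0$. On $\{u\ge-t\}$ we have $\Lambda(-u)^2=e^{-u}\Lambda'(u)\le e^t\Lambda'(u)$. On $\{u<-t\}$ we have $\Lambda(-u)^2\le|u|\Lambda(-u)/t$. Thus
$$R_J\le\varepsilon\Big(e^t+\frac{L+3}{t}\Big).$$
Choosing $t=\log\lambda-2\log\log\lambda$ gives $R_J\le(1+o(1))\,\varepsilon\lambda/\log\lambda$.

**Lower bound.** Fix $\kappa>1$, let $L$ be large, and set $t=\log L$. Let $z$ be symmetric, with $|z|=t$ with probability $\omega$ and $|z|=L$ otherwise. Given $z$, let $y=\mathbf 1\{z>0\}$ with probability $\kappa t/L$ if $|z|=t$, and with probability $1-e^{-2L}$ if $|z|=L$.

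The covariates are $z$ and $\theta=\Lambda^{-1}(p(z))$. Both are odd functions of $z$, and $\theta$ has opposite signs at $t$ and $L$. So their covariance matrix is nonsingular, and $\theta$ is the only relevant covariate.

Choose $\omega\in(0,1)$ to solve
$$\omega\,t\,\big(\Lambda(t)-\kappa t/L\big)=(1-\omega)\,L\,\big(\Lambda(-L)-e^{-2L}\big).$$
This is the slope equation in (1) for the forecast $\Lambda(z)$. The intercept equation holds by symmetry. So $\Lambda(z)$ is the pseudo-true forecast of the model $J$ that uses only $z$.

As $L\to\infty$, we have $\omega\sim Le^{-L}/t$ and $\Lambda'(t)\sim1/L$. It follows that
$$S_J=\omega\Lambda'(t)+(1-\omega)\Lambda'(L)\sim e^{-L},\qquad S_0\sim\frac{\omega\kappa t}{L}\sim\kappa e^{-L},$$
$$R_J\ge\omega\Big(1-\frac{\kappa t}L\Big)\Lambda(t)^2\sim\frac{Le^{-L}}{\log L}.$$
Thus $S_J<S_0$ for large $L$. Models containing $\theta$ have limiting loss $S_0$, and the intercept-only model has limiting loss $1/4$. So $J$ defeats all the others.

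Finally, $S_0$ is continuous in $L$ and tends to zero, so it takes every small value $\varepsilon$, with $\log(1/\varepsilon)\sim L$. This gives
$$\Psi(\varepsilon)\ge(\kappa^{-1}+o(1))\,\varepsilon\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
Let $\kappa\downarrow1$. □

### A.7 Proof of Proposition 1

Let $x_1=z$ take the values $-3,3,9$ with probabilities proportional to $1/\Lambda'(z)$. Let $x_2,\dots,x_k$ be uniform signs, independent of each other and of $z$. Set $p=\Lambda(z+\delta\sum_{j\ge2}x_j)$ for small $\delta>0$.

Use the inner product $\langle f,g\rangle=\mathbb E[\Lambda'(z)fg]$, and let $\varphi=1-2\Lambda(z)$. The signs are orthogonal to all functions of $z$. So for any $J\ni1$, the projection of $\varphi$ on the span of $x_J$ equals its projection $\Pi\varphi$ on the span of $(1,z)$.

Suppose $J\ni1$ omits $\nu$ covariates, and let $\theta_J=z+\delta\sum_{j\in J\setminus\{1\}}x_j$. Taylor expansion gives
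$$\mathbb E[p\mid x_J]=\Lambda(\theta_J)+\tfrac{\nu\delta^2}2\Lambda'(z)\varphi+O(\delta^3),$$
$$S_0=\mathbb E\Lambda'(\theta_J)+\tfrac{\nu\delta^2}2\,\mathbb E\Lambda'''(z)+O(\delta^3).$$
Apply the inverse function theorem to (1). The pseudo-true index is $\theta_J+\frac{\nu\delta^2}2\Pi\varphi+O(\delta^3)$, and so
$$S_J=\mathbb E\Lambda'(\theta_J)+\tfrac{\nu\delta^2}2\|\Pi\varphi\|^2+O(\delta^3).$$
Since $\Lambda'''(z)=\Lambda'(z)\varphi^2-2\Lambda'(z)^2$,
$$S_J-S_0=-\tfrac{\nu\delta^2}2\Big(\|\varphi-\Pi\varphi\|^2-2\,\mathbb E[\Lambda'(z)^2]\Big)+O(\delta^3).$$

The weights $\Lambda'(z)P(z)$ are equal on three equally spaced points. Also $\varphi(-3)=-\varphi(3)>0.9$, $\varphi(9)>-1$, and $\Lambda'(z)\le e^{-3}$. The expression in parentheses, divided by $\mathbb E\Lambda'(z)$, is therefore at least
$$\frac{(\varphi(-3)-2\varphi(3)+\varphi(9))^2}{18}-2e^{-3}\ \ge\ \frac{1.7^2}{18}-0.1\ >\ 0.$$
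For small $\delta$, the model $\{1\}$ thus has the strictly smallest $S_J$ among models containing $1$.

If $1\notin J$, then $S_J$ tends to $\bar p(1-\bar p)$ as $\delta\to0$, where $\bar p=\mathbb E\Lambda(z)$. By strict concavity, this exceeds $\mathbb E\Lambda'(z)$, the limit of $S_{\{1\}}$. Lemma 1 concludes the proof. □

### A.8 Proof of Proposition 2

Fix any $J\supseteq J_0$, with true coefficient vector $\beta_0$, and let $\mathcal I_J=\mathbb E[p(1-p)x_Jx_J']$. The maximum likelihood estimator $\hat\beta$ is strongly consistent. Expanding its likelihood equation gives
$$\hat\beta-\beta_0=\mathcal I_J^{-1}\,\frac1n\sum_{i=1}^nx_{J,i}\,(y_i-p(x_i))+o_p(n^{-1/2}).$$

On a closed ball $U$ centered at $\beta_0$, the Hessian of $Q_n$ converges uniformly, almost surely, to a continuous negative definite limit. Restrict the posterior to $U$ and let $v=\sqrt n(\beta-\hat\beta)$. The density of $v$ is proportional to
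$$\pi(\hat\beta+v/\sqrt n)\,\exp\big\{n\,[Q_n(\hat\beta+v/\sqrt n)-Q_n(\hat\beta)]\big\}.$$
This is eventually dominated by a multiple of $e^{-\kappa|v|^2}$ for some $\kappa>0$, and it converges pointwise to $\pi(\beta_0)e^{-v'\mathcal I_Jv/2}$. Hence the restricted posterior mean of $v$ tends to zero, and its second moment is bounded.

The posterior mass outside $U$ is exponentially small by Lemma 1. So, uniformly in $x$,
$$q_n=p+p(1-p)\,x_J'(\hat\beta-\beta_0)+o_p(n^{-1/2}).$$
Substituting into $L^*=\mathbb E_P[q_n(1-q_n)]$ gives
$$L^*=S_0+\frac1n\sum_{i=1}^n\big(\Pi_J(1-2p)\big)(x_i)\,(y_i-p(x_i))+o_p(n^{-1/2}).$$

Subtract the same expansion for $J_0$. By the central limit theorem, $\sqrt n$ times the difference in posterior losses converges to a centered normal law with variance $4\|\Pi_Jp-\Pi_{J_0}p\|^2>0$. The difference is therefore negative with probability tending to $1/2$. □
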